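# Maximum Margin Algorithms with Arbitrary Kernels: Learning Implies Low Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Khardon and Servedio (2005) showed that the maximum margin algorithm does not learn Disjunctive Normal Form (DNF) expressions with conjunction kernels. They also observed that lower bounds on Euclidean embeddings do not settle such questions, because the algorithm might generalize when neither dimension bounds nor margin bounds apply. We prove that embedding lower bounds do limit the algorithm itself, with no symmetry or efficiency assumption on the kernel.

If the algorithm learns a class over a domain $X$ from $m$ examples under every distribution, then the class has dimension complexity $m$ up to logarithmic factors. This holds at error $m^{-o(1)}$, provided that normalized sample margins are at least $m^{-o(\log m/\log\log m)}$. Every kernel meets this condition after inverse polynomial regularization, so every such regularized kernel needs $2^{\Omega(n^{1/3})}$ examples for read-once monotone DNF. For online learning we need no margin condition: with every kernel, the number of mistakes is at least the cube root of the dimension complexity, up to logarithmic terms. All our bounds concern classification error rather than a surrogate loss.

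**Keywords:** computational learning theory, kernel methods, PAC learning, dimension complexity, DNF

## 1. Introduction

A Support Vector Machine (SVM) maps its examples into the feature space of a kernel and outputs the separating hyperplane of largest margin (Boser et al., 1992). There are two classical reasons for this hyperplane to generalize: the feature space has low dimension, or the margin is large. Random projection turns the second situation into the first. Both explanations therefore require the concept class to have small *dimension complexity*, the least dimension in which all its concepts can be realized as halfspaces.

These conditions are only sufficient. On particular distributions, the SVM can classify well even when every training example is a support vector and margin bounds say nothing (Muthukumar et al., 2021). We ask whether such behavior can enlarge the collection of classes that the SVM learns.

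### 1.1 Can Any Kernel Make SVMs Learn DNF?

Khardon and Servedio (2005) studied the kernels $K_k$ whose features are the monotone conjunctions of length at most $k$. They constructed a DNF formula and a distribution on which the maximum margin algorithm fails for every $k$, and they extended the argument to polynomial kernels. They suggested kernel regularization and other kernels, such as parity kernels, as possible ways around these results.

Polynomial size DNF is now known to have dimension complexity $2^{\Omega(n^{1/3})}$ (Razborov and Sherstov, 2010). One might expect this to dispose of all kernels at once. However, as Khardon and Servedio explain in their Section 1.2, a result of this kind only shows that the standard upper bounds are useless. It does not show that the algorithm has large error. Our purpose is to supply the missing implication.

### 1.2 Discussion of the Problem and Previous Work

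Lower bounds on exact embeddings were developed by Ben-David et al. (2002), Forster (2002) and Razborov and Sherstov (2010). To bound the performance of a learner, later work uses the fact that a kernel hypothesis lies in the span of the training examples. This gives strong results for the squared loss (Kamath et al., 2020). Related arguments handle convex losses, including an exponential bound for DNF (Malach and Shalev-Shwartz, 2022). Kothari and Livni (2020) give norm lower bounds for a symmetric family of kernels.

A hypothesis with large convex loss may still have the correct sign almost everywhere, so these results do not bound classification error. Daniely et al. (2014) do treat classification error for arbitrary kernels, but in the agnostic setting, where labels can be corrupted. Our labels are noise free.

There are two obstacles to a purely representation based argument. First, Kamath et al. (2020) show that strong bounds of this type for classification error would imply new lower bounds for depth two threshold circuits. Wunderlich (2026) recently made progress for parities, under a restriction on the ratio between the largest and smallest predicted values. Second, under every distribution, a polynomial size DNF agrees with probability $1-\varepsilon$ with the sign of a polynomial of degree $O(\log n\log(n/\varepsilon))$ (Beigel et al., 1991; Tarui, 1993). Accurate hypotheses thus exist in a feature space far smaller than the bound we seek.

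We therefore use the optimality of the maximum margin hypothesis, and we choose the distribution after seeing the kernel. Some dependence on the algorithm is essential. For example, distribution-free statistical query learning does not imply small dimension complexity (Patel, 2026).

In the online model, the closest earlier result is that of Khardon, Roth and Servedio (2005), who showed that the Perceptron algorithm makes exponentially many mistakes with the kernel of all monotone conjunctions.

### 1.3 Our Results

Write $\mathrm{dc}(\mathcal C)$ for the dimension complexity of a class $\mathcal C$ over a finite domain $X$. Say that a kernel has *precision $b$ at sample size $m$* if every sample of at most $m$ examples, labeled by a concept in $\mathcal C$, has margin at least $2^{-b}$ times the largest norm of a feature vector.

**Result 1:** Suppose the kernel has precision $b$ at sample size $m$, and let $B=b+\log m$. If the maximum margin algorithm learns $\mathcal C$ from $m$ examples to error $2^{-C\sqrt{B\log B}}$ under every distribution, then
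$$\mathrm{dc}(\mathcal C)=O(m\log^2|X|+\log|\mathcal C|).$$
Here $C$ is an absolute constant.

The precision condition is much weaker than the hypothesis of a margin bound. Adding $1/\mathrm{poly}(m)$ to the diagonal of any normalized kernel gives precision $O(\log m)$ for the class of *all* Boolean functions. This leads to the next result.

**Result 2:** Let $m\le 2^{cn^{1/3}}$, for a suitable constant $c>0$. Take any normalized kernel on $\{0,1\}^n$, regularized by any $\lambda\ge1/\mathrm{poly}(m)$. There are a read-once monotone DNF and a distribution for which the hypothesis learned from $m$ examples has error at least $m^{-o(1)}$, with probability greater than $1/2$.

The exponent $1/3$ matches, up to logarithmic factors, the upper bound for DNF of Klivans and Servedio (2004). Without regularization we can still allow extremely small margins.

**Result 3:** No kernel of precision $o(n^{2/3}/\log n)$ lets the algorithm learn read-once monotone DNF from $\mathrm{poly}(n,1/\varepsilon)$ examples. For any fixed $\delta>0$, no kernel of precision $n^{2-\delta}$ lets it learn $s$-term DNF from $\mathrm{poly}(n,s,1/\varepsilon)$ examples.

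We do not know how to remove precision from the PAC results. In the online model it is not needed.

**Result 4:** If the online maximum margin algorithm, with any kernel, makes at most $M\geq 1$ mistakes on $\mathcal C$, then
$$\mathrm{dc}(\mathcal C)=O(M^3\log|X|+\log|\mathcal C|).$$
In particular, with every kernel it can be forced to make $2^{\Omega(n^{1/3})}$ mistakes on read-once monotone DNF.

## 2. Preliminaries

Concepts are functions $f:X\to\{-1,1\}$, where $2\le|X|<\infty$. We write $\log$ for the base two logarithm, and $|\cdot|$ and $\|\cdot\|$ for the $L_1$ and $L_2$ norms of vectors.

A kernel is any function $K(x,x')=\phi(x)\cdot\phi(x')$ with $\phi:X\to\mathbb R^N$. Scaling does not affect the algorithm, so we assume $\max_x\|\phi(x)\|=1$. We always assume that each target concept is strictly linearly separable in the feature space, since otherwise the algorithm is undefined on some samples.

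**Definition 1** *The dimension complexity $\mathrm{dc}(\mathcal C)$ is the least $d$ for which there is a map $\psi:X\to\mathbb R^d$ such that each $f\in\mathcal C$ has a vector $v_f$ with $f(x)\,v_f\cdot\psi(x)>0$ for all $x$.*

Fix a target $f$. A subset of $X$ is *mixed* if it contains points of both labels.

**Definition 2** *For a mixed set $S$, the maximum margin hypothesis is the function $h_S(x)=w\cdot\phi(x)-\theta$ that minimizes $\|w\|$ subject to $f(x)h_S(x)\ge1$ for all $x\in S$. The margin of $S$ is $\gamma(S)=1/\|w\|$. If all points of $S$ have the same label, $h_S$ is that constant.*

As in Khardon and Servedio (2005), the threshold $\theta$ is free. We say that $h$ *errs* on $x$ if $f(x)h(x)<0$. Ties are thus counted in the algorithm's favor.

The algorithm *$(m,\varepsilon)$-learns* $\mathcal C$ if, for every $f\in\mathcal C$ and every distribution on $X$, the hypothesis computed from $m$ independent examples has error at most $\varepsilon$ with probability at least $1/2$. The kernel may depend on $\mathcal C$, $m$ and $\varepsilon$. Precision $b$ means that $\gamma(S)\ge2^{-b}$ for every $f\in\mathcal C$ and every mixed $S$ with $|S|\le m$.

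Our arguments concern the feasible points of the dual optimization problem.

**Definition 3** *A weighting is a vector $c\in\mathbb R_{\ge0}^X$ with $\sum_xc_xf(x)=0$. Its mass is $|c|$, and its vector is*
$$p(c)=\sum_xc_xf(x)\phi(x).$$

Each label carries half the mass of a weighting, and $\|p(c)\|\le|c|$. For any $h=w\cdot\phi-\theta$, the threshold cancels and we have
$$w\cdot p(c)=\sum_xc_xf(x)h(x).\tag{1}$$
Applying this to $h_S$ gives
$$\|p(c)\|\ge\gamma(S)|c|\quad\text{whenever }\operatorname{supp}c\subseteq S.\tag{2}$$

We use the standard optimality conditions (see Cristianini and Shawe-Taylor, 2000, Chapter 6).

**Fact 4** *For mixed $S$, the weight vector of $h_S$ is $w=p(\alpha)$ for a weighting $\alpha$ supported in $S$ with $|\alpha|=\|w\|^2$. In particular $\|p(\alpha)\|=\gamma(S)|\alpha|$.*

Throughout, $g$ denotes a standard Gaussian vector. We need Gaussian concentration (see Boucheron et al., 2013, Chapter 5) and an inequality of Gordon (1988).

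**Fact 5** *(a) If $F$ is $\sigma$-Lipschitz, then $\mathbb E\,e^{t(F(g)-\mathbb EF(g))}\le e^{t^2\sigma^2/2}$ for all real $t$.*

*(b) If $Z$ is a nonempty compact set of unit vectors and $G$ is a matrix with $d$ rows and independent standard Gaussian entries, then*
$$\mathbb E\min_{z\in Z}\|Gz\|\ge\frac d{\sqrt{d+1}}-\mathbb E\max_{z\in Z}g\cdot z.$$

**Definition 6** *For $V\subseteq X$ and $s\ge1$, the $s$-sparse width of $V$ is*
$$\omega_s(V)=\mathbb E\max\{g\cdot p(c): c\text{ is a weighting on at most }s\text{ points of }V,\ \|p(c)\|\le1\}.$$
*The width $\omega(V)$ is defined in the same way with no bound on the number of points.*

Each vector in this maximum lies in one of at most $|V|^s$ subspaces of dimension at most $s$. The length of the projection of $g$ on such a subspace is $1$-Lipschitz and has mean at most $\sqrt s$. For $|V|\ge2$, Fact 5(a) therefore gives
$$\omega_s(V)\le\sqrt s+\sqrt{2s\ln|V|}\le3\sqrt{s\log|V|}.\tag{3}$$

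Small width allows a random projection to preserve separability. This is a known use of Gordon's inequality (see, e.g., Bandeira et al., 2017), and we need the following version.

**Lemma 7** *Let $d\ge2$ and $d>8\ln|\mathcal C|$. If $\omega_{d+2}(X)\le\sqrt d/4$ for every nonconstant $f\in\mathcal C$, then $\mathrm{dc}(\mathcal C)\le d+1$.*

**Proof** Let $G$ be as in Fact 5(b). Suppose $f$ is not strictly separable under the map $G\phi$. Then the convex hulls of the images of the two classes meet, so some weighting of mass one has $Gp(c)=0$. These conditions are $d+2$ linear equations in $c\ge0$, so we may take $c$ to have at most $d+2$ nonzero entries. By (2), $p(c)\ne0$.

Let $Z$ be the set of unit vectors $p(c)$ with $|\operatorname{supp}c|\le d+2$. The function $\min_{z\in Z}\|Gz\|$ is $1$-Lipschitz in $G$, and its mean is at least $\sqrt d/2$. It therefore vanishes with probability at most $e^{-d/8}$. By a union bound, one $G$ works for all of $\mathcal C$. An extra constant coordinate accounts for thresholds and constant concepts. ■

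## 3. Distribution-Free Non-Learnability

We prove Result 1 in the following form.

**Theorem 8** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $b\ge1$ and $B=b+\log m$. Suppose a kernel has precision $b$ at sample size $m$, and its maximum margin algorithm $(m,\varepsilon)$-learns $\mathcal C$ with $\varepsilon\le2^{-C\sqrt{B\log B}}$. Then*
$$\mathrm{dc}(\mathcal C)=O(m\log^2|X|+\log|\mathcal C|).$$

We first outline the proof. By (1), a hypothesis that makes no errors has nonnegative inner product with every $p(c)$. By Fact 4, its weight vector is itself the vector of a weighting on the sample. Repeatedly subtracting such weightings should express $c$ as a sum of sparse weightings of small total length. By (3), this would bound the width.

The difficulty is that a PAC hypothesis makes a few errors, and their contributions to (1) can be enormous. In Section 3.1 we choose a distribution so that the errors, wherever they fall, can be removed from $c$ with little change in $p(c)$. Section 3.2 uses this to bound the width of sets slightly smaller than the sample size. Section 3.3 passes from these sets to all of $X$.

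Fix a nonconstant $f\in\mathcal C$. For a sufficiently large absolute constant $A$, set $C=10A$ and
$$Q=2^{A\sqrt{B\log B}},\qquad T=\lfloor m/(8B)\rfloor.$$
We may assume $\varepsilon=Q^{-10}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $A$. Since $B\ge2$ and $Q\ge B^A$, we can make $Q$ exceed any fixed polynomial in $B$ by increasing $A$.

Consider the distribution with probability $1/(4m)$ on one positive point and the rest on one negative point. With probability at least $3/4$, the hypothesis is constant and has error $1/(4m)$. Hence $m\ge Q^{10}/4$, and so
$$T\ge m/(16B)\ge Q^9,\qquad \ln(16T)\le B.\tag{4}$$

For a weighting $c$, let $A_c$ be the matrix with columns $c_xf(x)\phi(x)$ for $x\in\operatorname{supp}c$. Multiplying each $c_x$ by $1+z_x$ changes $p(c)$ by $A_cz$. Let $d_\tau(c)$ be the number of singular values of $A_c$ greater than $\tau$. Since shrinking columns cannot increase singular values,
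$$c'\le tc\quad\Longrightarrow\quad d_{t\tau}(c')\le d_\tau(c)\qquad(t>0).\tag{5}$$
In Sections 3.1 and 3.2 we use the value $\tau_0=\sqrt{Q^5/T}$.

### 3.1 The Distributions

The next lemma says that a nonnegative solution of a linear system has a small set of coordinates that need protection. Any few of the other coordinates can be deleted at small cost, even by an adversary.

**Lemma 9** *Let $L\subseteq\mathbb R^\ell$ be a subspace of codimension at most $d$, and let $Q\ge2$. There is a set $U\subseteq\{1,\dots,\ell\}$ with $|U|\le2d+4\ell/Q$ and the following property. For every set $E$ of coordinates disjoint from $U$, some $u\ge0$ vanishes on $E$ and satisfies*
$$u-\mathbf1\in L,\qquad\|u-\mathbf1\|^2\le2Q^3|E|\ln(4\ell).$$

**Proof** If $L=\{0\}$, take $U$ to be all the coordinates. Otherwise, consider the polytope
$$P=\{z\in L:-1\le z_i\le Q-1\text{ for all }i\},$$
and let $\Pi:L\to P$ be the Euclidean projection. We project a Gaussian vector onto $P$, a device used in discrepancy theory by Rothvoss (2017). Let $g$ be standard Gaussian in $L$, and let $\sigma=Q^{3/2}$.

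The function $H(y)=\max_{z\in P}(y\cdot z-\|z\|^2/2)$ is convex and has gradient $\Pi$. Since $P$ contains the unit ball of $L$, we have $H(y)\ge\|y\|-1/2$. Thus $\mathbb EH(v+\sigma g)$ has a minimizer $v\in L$. Put
$$z(g)=\Pi(v+\sigma g),\qquad u(g)=\mathbf1+z(g).$$
The gradient vanishes at $v$, so $\mathbb Ez(g)=0$. Each $u_i(g)$ lies in $[0,Q]$ and has mean one. It follows that $\mathbb E\|z(g)\|^2\le Q\ell$, and that the expected number of coordinates with $u_i(g)=Q$ is at most $\ell/Q$.

Let $F(g)$ be the face of $P$ containing $z(g)$ in its relative interior. Almost everywhere, the derivative of $z(g)$ is $\sigma$ times the orthogonal projection onto the direction space of $F(g)$. Gaussian integration by parts (as in Meyer and Woodroofe, 2000) gives
$$\sigma\,\mathbb E\dim F(g)=\mathbb E[g\cdot z(g)]\le\sqrt\ell\sqrt{Q\ell}.$$
So $\mathbb E\dim F(g)\le\ell/Q$. If $j$ coordinates of $u(g)$ lie strictly between $0$ and $Q$, then $\dim F(g)\ge j-d$. Therefore
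$$\mathbb E|\operatorname{supp}u(g)|\le d+2\ell/Q.$$
With probability at least $1/2$, the support has size at most $2d+4\ell/Q$.

Call a nonempty set $E$ *rare* if $u(g)$ vanishes on $E$ with probability less than $(4\ell)^{-|E|}$. The probability that $u(g)$ vanishes on some rare set is at most
$$\sum_{j\ge1}\ell^j(4\ell)^{-j}=1/3.$$
We can thus fix an outcome whose support $U$ has the required size and whose zero set contains no rare set.

Given $E$ disjoint from $U$, let $\mathcal E$ be the event that $u(g)$ vanishes on $E$. Then $\Pr[\mathcal E]\ge(4\ell)^{-|E|}$. Define $u=\mathbb E[u(g)\mid\mathcal E]$. This vector is nonnegative, vanishes on $E$, and lies in $\mathbf1+L$.

The map $z(g)$ is $\sigma$-Lipschitz and has mean zero. For any unit vector $a$ and any $t>0$, Jensen's inequality and Fact 5(a) give
$$e^{t\,a\cdot(u-\mathbf1)}\le\mathbb E[e^{t\,a\cdot z(g)}\mid\mathcal E]\le\frac{e^{t^2\sigma^2/2}}{\Pr[\mathcal E]}.$$
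Optimizing over $a$ and $t$ yields $\|u-\mathbf1\|^2\le2\sigma^2\ln(1/\Pr[\mathcal E])$, as required. ■

We now apply the learning guarantee. Khardon and Servedio control the threshold by making one negative example frequent. We make an entire label class within the support of a weighting frequent, together with the protected points.

**Lemma 10** *Let $c\ne0$ be a weighting on at most $T$ points, and let $y\in\{-1,1\}$. There is a nonzero weighting $\alpha$ with $\operatorname{supp}\alpha\subseteq\operatorname{supp}c$ such that, for $w=p(\alpha)$:*

- *$|\alpha|=\|w\|^2$;*
- *at most $2d_{\tau_0}(c)+4+8T/Q$ points of $\operatorname{supp}\alpha$ have label $y$;*
- *$w\cdot p(c)\ge|c|/2-\|w\|/5$.*

**Proof** Let $V=\operatorname{supp}c$. Let $L$ consist of those $z\in\mathbb R^V$ that are orthogonal to the right singular vectors of $A_c$ with singular value greater than $\tau_0$, and that satisfy
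$$\sum_{f(x)=1}c_xz_x=\sum_{f(x)=-1}c_xz_x=0.$$
Then $L$ has codimension at most $d_{\tau_0}(c)+2$, and $\|A_cz\|\le\tau_0\|z\|$ on $L$. Take $U$ from Lemma 9. That lemma with $E=V\setminus U$ shows that $U$ is mixed, since the total weight of each label is preserved.

Call a point of $V$ *light* if it has label $y$ and lies outside $U$, and *heavy* otherwise. Give each light point probability $1/(Qm)$, and divide the remaining probability equally among the heavy points. Each heavy point receives at least $1/(2T)$. For a sample of size $m$:

- some heavy point is missing with probability at most $Te^{-m/(2T)}\le2^Be^{-4B}\le1/8$;
- more than $4T/Q$ draws are light with probability at most $1/4$;
- the error exceeds $\varepsilon$ with probability at most $1/2$.

Fix a sample $S$ for which none of these events occurs, and take $\alpha$ and $w$ from Fact 4. The first two claims follow.

Let $E$ be the set of points of $V$ on which $h_S$ errs. These points are light, so by (4),
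$$|E|\le\varepsilon Qm\le16BT/Q^9.$$
The vector $u$ provided by Lemma 9 therefore satisfies
$$\tau_0^2\|u-\mathbf1\|^2\le32B^2/Q\le1/25.$$
Set $c'_x=u_xc_x$. Then $c'$ is a weighting with $|c'|=|c|$ and $\|p(c')-p(c)\|\le1/5$.

Since $c'$ vanishes on $E$, every term of (1) for $c'$ and $h_S$ is nonnegative. All points of $V$ with label $-y$ belong to $S$, so their terms sum to at least $|c|/2$. Thus $w\cdot p(c')\ge|c|/2$, which gives the third claim. ■

### 3.2 The Width of Small Sets

**Lemma 11** *Let $c$ be a weighting on at most $T$ points with $\|p(c)\|\le1$, and let $y\in\{-1,1\}$. Then*
$$c=c'+\sum_j\lambda_j\alpha_j,\qquad |c'|\le1/T,\qquad\lambda_j\ge0,\qquad\sum_j\lambda_j\le2B,$$
*where $c'$ and the $\alpha_j$ are weightings supported in $\operatorname{supp}c$. Each $\alpha_j$ has $\|p(\alpha_j)\|=1$ and has at most $2d_{\tau_0}(c)+4+8T/Q$ support points of label $y$.*

**Proof** By (2) and the precision assumption, the weightings allowed as $\alpha_j$ have mass at most $2^b$. They form a compact set. Let $\mathcal K$ be the convex hull of this set and the origin. Define
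$$\Phi(c')=\|p(c')\|^2+\ln(|c'|+1/T).$$
Since $|c|\le2^b$, every weighting $c'$ satisfies
$$\Phi(c)-\Phi(c')\le1+\ln(2^b+1)+\ln T\le2B.$$

Consider the pairs $(c',\lambda)$, with $c'$ a weighting and $\lambda\ge0$, such that
$$c-c'\in\lambda\mathcal K,\qquad\Phi(c')+\lambda\le\Phi(c).$$
Every such pair has $c'\le c$ and $\lambda\le2B$. The pairs form a compact set containing $(c,0)$. Choose one minimizing $|c'|$. It suffices to show that $|c'|\le1/T$.

Suppose not, and apply Lemma 10 to $c'$. By (5), $\bar\alpha=\alpha/\|w\|$ belongs to $\mathcal K$. Its mass is $\|w\|$. The derivative of $\Phi(c'-\eta\bar\alpha)$ at $\eta=0$ is
$$-\frac{2w\cdot p(c')}{\|w\|}-\frac{\|w\|}{|c'|+1/T}\le\frac25-\frac{|c'|}{\|w\|}-\frac{\|w\|}{2|c'|}\le\frac25-\sqrt2<-1.$$
Since $\bar\alpha$ is supported in $\operatorname{supp}c'$, the pair $(c'-\eta\bar\alpha,\lambda+\eta)$ is admissible for small $\eta>0$. It has smaller mass, a contradiction. ■

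This decomposition is sparse when $A_c$ has few large singular values. When there are many, they give a lower bound on the width instead. The following lemma is proved in Appendix A.

**Lemma 12** *Let $c$ be a weighting on at most $\ell$ points. Suppose $A_c$ has at least $k+1\ge2$ singular values that are at least $\tau>0$, and put*
$$r=\tau\sqrt{\frac{k}{8\ln(16\ell)}}.$$
*There are weightings $c_g\le2c$, depending on $g$, with $\|p(c_g)\|\le\|p(c)\|+r$ and $\mathbb E[g\cdot p(c_g)]\ge r\sqrt k/32$.*

When $r$ is large, the weightings $c_g$ have much smaller mass than $c$ after normalization. This permits an induction on mass.

**Lemma 13** *Every $V\subseteq X$ with $|V|\le T$ has $\omega(V)^2\le T/\sqrt Q$.*

**Proof** We may assume that $V$ is mixed and that $g$ lies in the span of $\phi(V)$, so $\mathbb E\|g\|\le\sqrt T$. Let $\mathcal W(\mu)$ be the set of weightings on $V$ with $\|p(c)\|\le1$ and $|c|\le\mu$. Put
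$$W(\mu)=\mathbb E\max_{c\in\mathcal W(\mu)}g\cdot p(c).$$
Then $W(2^b)=\omega(V)$ by (2), and $W(\mu)\le\mu\sqrt T$.

Fix $\mu>0$, and let $D$ be the largest value of $d_{\tau_0}$ on $\mathcal W(\mu\sqrt Q)$. Decompose $c\in\mathcal W(\mu)$ by Lemma 11 with $y=1$. Since $\sum_j\lambda_j|\alpha_j|\le\mu$, the terms with $|\alpha_j|>\mu\sqrt Q$ have total coefficient at most $Q^{-1/2}$.

Every other $\alpha_j$ lies in $\mathcal W(\mu\sqrt Q)$. Decompose each of these by Lemma 11 with $y=-1$. Supports only shrink, so the resulting weightings have at most
$$s=4D+8+16T/Q$$
points in all. Their coefficients sum to at most $4B^2$. The terms set aside and the remainders together contribute to $p(c)$ a vector of length at most $Q^{-1/2}+(1+2B)/T\le2Q^{-1/2}$. Hence
$$W(\mu)\le4B^2\omega_s(V)+2\sqrt{T/Q},$$
and (3) gives
$$W(\mu)^2=O\big(B^5(D+T/Q)\big).\tag{6}$$

Next we bound $D$. If $D\ge1+T/Q$, apply Lemma 12 to a weighting attaining $D$, with $k=D-1$, $\ell=T$ and $\tau=\tau_0$. Then
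$$r\ge Q^2/\sqrt{8B}\ge2Q^{3/2},$$
so $c_g/(1+r)\in\mathcal W(\mu/Q)$. It follows that $W(\mu/Q)\ge\sqrt{D-1}/64$. In either case,
$$D\le1+T/Q+64^2\,W(\mu/Q)^2.$$
Combining this with (6), there is an absolute constant $C_1$ such that
$$W(\mu)^2+T/Q\le B^{C_1}\big(W(\mu/Q)^2+T/Q\big).\tag{7}$$

Start at $\mu=2^b$ and apply (7) a total of $J=\lceil b/\log Q\rceil+1$ times. The final argument is at most $1/Q$, where $W^2\le T/Q$. Thus $\omega(V)^2\le2B^{C_1J}T/Q$. Finally,
$$\log(2B^{C_1J})\le1+C_1\Big(\frac{B\log B}{\log Q}+2\log B\Big)\le1+C_1\Big(\frac1{A^2}+\frac2A\Big)\log Q.$$
This is at most $\frac12\log Q$ when $A$ is large enough. ■

### 3.3 From Small Sets to the Whole Domain

The remaining argument is geometric. It shows that large width on $X$ would already be visible on a set of at most $T$ points. We use a sparsification lemma, proved in Appendix B.

**Lemma 14** *Let $\ell\ge256$, and let $c$ be a weighting on at most $\ell$ points with $d_\tau(c)\le\ell/64$. For every vector $g$, there is a weighting $c'$ on at most $\ell/16$ points of $\operatorname{supp}c$ such that*
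$$g\cdot p(c')=g\cdot p(c),\qquad\|p(c')\|\le\|p(c)\|+\tau\sqrt{32\ell}.$$

**Definition 15** *Let $\ell\ge256$ be a power of $16$. We call $\ell$ wide if some $V$ with $|V|\le\ell$ has*
$$\omega_{\ell/16}(V)^2\ge c_0\,\ell/\log\ell.$$
*Here $c_0\in(0,1)$ is an absolute constant fixed in the next proof.*

**Lemma 16** *If a power of $16$, $\ell\geq256$, is not wide, then $\omega_\ell(Y)\le2\,\omega_{\ell/16}(Y)$ for every $Y\subseteq X$.*

**Proof** Let $k=\ell/64$. For a weighting $c$ on at most $\ell$ points, let $\tau(c)$ be the $(k+1)$st largest singular value of $A_c$, or zero if there is none. If $\tau(c)\sqrt{32\ell}\le\|p(c)\|$ for every such $c$, the conclusion follows from Lemma 14.

Otherwise, fix $c$ with $\|p(c)\|<\tau\sqrt{32\ell}$, where $\tau=\tau(c)$. Take $c_g$ and $r$ from Lemma 12. By (5), $d_{2\tau}(c_g)\le k$. Lemma 14 replaces $c_g$ by a weighting on at most $\ell/16$ points. Its vector has the same inner product with $g$, and has length at most
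$$\|p(c)\|+r+2\tau\sqrt{32\ell}\le4\tau\sqrt{32\ell}.$$
Consequently
$$\omega_{\ell/16}(\operatorname{supp}c)\ge\frac{r\sqrt k}{128\,\tau\sqrt{32\ell}}=\Omega\big(\sqrt{\ell/\log\ell}\big).$$
For a small enough absolute $c_0$, this says that $\ell$ is wide. ■

**Lemma 17** *No $\ell>T$ is wide.*

**Proof** Suppose otherwise. Let $\ell$ be the smallest wide number greater than $T$, and let $V$ witness that it is wide. Let $j$ be the least integer with $4^j\ge(\log^2\ell)/c_0$. Since $x/\log^4x$ is increasing for large $x$,
$$\ell/16^j=\Omega(\ell/\log^4\ell)=\Omega(T/B^4).$$
By (4), this is at least $256$.

If none of $\ell/16,\dots,\ell/16^j$ were wide, Lemma 16 and (3) would give
$$\omega_{\ell/16}(V)^2\le4^j\cdot\frac{9\ell\log\ell}{16^{j+1}}<\frac{\ell\log\ell}{4^j}\le\frac{c_0\ell}{\log\ell},$$
contrary to the choice of $V$. So one of these numbers, say $\ell'$, is wide. By minimality, $\ell'\le T$. Its witness $V'$ has at most $T$ points and satisfies
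$$\omega(V')^2\ge c_0\ell'/\log\ell'=\Omega(T/B^5).$$
This contradicts Lemma 13 when $A$ is large enough. ■

**Proof of Theorem 8** Let $\ell_0$ be the largest power of $16$ not exceeding $T$. For $\ell=16^j\ell_0$, Lemmas 16 and 17 and inequality (3) give
$$\omega_\ell(X)^2\le4^j\cdot9\ell_0\log|X|=9\sqrt{\ell\ell_0}\,\log|X|.$$
This holds for every nonconstant $f\in\mathcal C$. Choose the least such $\ell$ with
$$\ell\ge288^2\,\ell_0\log^2|X|+8\ln|\mathcal C|.$$
Then $\omega_\ell(X)^2\le\ell/32\le(\ell-2)/16$. Lemma 7 with $d=\ell-2$ completes the proof. ■

### 3.4 Lower Bounds for DNF

Let $k=\lfloor n^{1/3}\rfloor$, and arrange $k^3$ of the variables in $k$ blocks of size $k^2$. Let $\mathcal F_n$ be the class of disjunctions of $k$ monotone terms, one on each block. These are read-once formulas, and $|\mathcal F_n|\le2^n$.

Razborov and Sherstov (2010) proved that the matrix of $\bigwedge_{i\le k}\bigvee_{j\le k^2}(x_{ij}\wedge y_{ij})$ has sign rank $2^{\Omega(k)}$. Negating the output and the $x$ variables gives
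$$\mathrm{dc}(\mathcal F_n)=2^{\Omega(n^{1/3})}.\tag{8}$$
Theorem 8 now has the following immediate consequence.

**Theorem 18** *There is a constant $c>0$ such that the following holds for all large $n$ and all $2\le m\le2^{cn^{1/3}}$. Take any kernel with precision $b\geq1$ for $\mathcal F_n$ at sample size $m$, and let $B=b+\log m$. For some $f\in\mathcal F_n$ and some distribution, the maximum margin hypothesis has error greater than $2^{-C\sqrt{B\log B}}$ with probability greater than $1/2$.*

The *regularization* of a normalized kernel $K$ is
$$K^\lambda(x,x')=K(x,x')+\lambda\,\mathbf1[x=x'].$$
Running the algorithm with $K^\lambda$ amounts to solving the 2-norm soft margin problem on the distinct examples of the sample. The next corollary is Result 2.

**Corollary 19** *For every normalized kernel $K$ and every $\lambda\ge m^{-O(1)}$, Theorem 18 applies to $K^\lambda$ with error bound $2^{-O(\sqrt{\log m\log\log m})}=m^{-o(1)}$, for $m\ge4$.*

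**Proof** The kernel $K^\lambda$ is positive definite, so every concept is separable. Its feature vectors have length at most $\sqrt{1+\lambda}$. A weighting on at most $m$ points has $\|p(c)\|^2\ge\lambda\|c\|^2\ge\lambda|c|^2/m$. By Fact 4, normalized sample margins are at least $\sqrt{\lambda/((1+\lambda)m)}$. Thus we may take $B=O(\log m)$. ■

We also obtain Result 3, in which the kernel may depend on all the learning parameters.

**Corollary 20** *(a) Kernels of precision $o(n^{2/3}/\log n)$ do not let the maximum margin algorithm learn $\mathcal F_n$ from $\mathrm{poly}(n,1/\varepsilon)$ examples.*

*(b) For fixed $0<\delta\le1$, kernels of precision $n^{2-\delta}$ do not let it learn $s$-term DNF from $\mathrm{poly}(n,s,1/\varepsilon)$ examples.*

**Proof** For (a), suppose the sample size is $m\le(n/\varepsilon)^a$, and take $\varepsilon=2^{-cn^{1/3}/(2a)}$. For large $n$ we have $m\le2^{cn^{1/3}}$, while $\sqrt{B\log B}=o(n^{1/3})$. This contradicts Theorem 18.

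For (b), consider the parities of $k=\lceil n^{1-\delta/3}\rceil$ variables. Each has a DNF with at most $s=2^k$ terms. Forster (2002) proved that an $N_1\times N_2$ sign matrix with spectral norm $\rho$ has sign rank at least $\sqrt{N_1N_2}/\rho$. Since parities are orthogonal, this class has dimension complexity at least
$$\binom nk^{1/2}=2^{\Omega(\delta k\log n)}.$$
Take $\varepsilon=2^{-k}$. A polynomial sample size is then $m=2^{O(k)}$, and $\sqrt{B\log B}=o(k)$. Theorem 8 bounds the dimension complexity by $2^{O(k)}$, a contradiction. ■

## 4. Online Learning

The *online maximum margin algorithm* predicts with $h_S$, where $S$ is the set of all examples seen so far (see Li and Long, 2002). Suppose it makes at most $M\ge1$ mistakes on every sequence labeled by $f$.

Two things become easier in this model. We can continue until no errors remain, so Lemma 9 is unnecessary. Also, the mistake bound itself limits the number of different scales the margin can take, so no precision assumption is needed. Both arguments use the following observation.

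**Observation 21** *Let $S$ be mixed. If all points of $Y$ have the same label and $h_S$ errs on none of them, then $\gamma(S\cup Y)\ge\gamma(S)/2$.*

Indeed, if that label is $y$, the function $h=h_S+y/2$ satisfies $f(x)h(x)\ge1/2$ on $S\cup Y$.

**Lemma 22** *Every mixed $V$ has a mixed subset $S$ with $|S|\le2M+2$ and $\gamma(S)\le4\gamma(V)$, such that $h_S$ errs nowhere on $V$.*

**Proof** Write $V^+$ and $V^-$ for the two label classes of $V$. Present all of $V^-$, and then one point of $V^+$. Keep presenting points of $V^+$ on which the current hypothesis errs, until there are none. Let $P$ be the set of positive points presented. Then $|P|\le M+1$, and Observation 21 gives $\gamma(P\cup V^-)\le2\gamma(V)$.

In a new run, present $P$ and one point of $V^-$. Keep presenting points of $V^-$ on which the current hypothesis errs, until there are none. The set $S'$ presented so far satisfies
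$$\gamma(S')\le2\gamma(P\cup V^-)\le4\gamma(V).$$
Continue this run with points of $V$, of either label, on which the hypothesis errs. The final set $S\supseteq S'$ has at most $|P|+1+M$ points and has the required properties. ■

**Lemma 23** *If $S_0\subseteq\dots\subseteq S_r$ are mixed and $\gamma(S_{i+1})<\gamma(S_i)/4$ for all $i<r$, then $r\le M$.*

**Proof** Present $S_0$. To pass from $S_i$ to $S_{i+1}$, present the new negative points as one block and then the new positive points as another. Whenever possible, start a block with a point on which the current hypothesis errs. If this were impossible for both blocks, two applications of Observation 21 would give $\gamma(S_{i+1})\ge\gamma(S_i)/4$. So each of the $r$ stages causes a mistake. ■

We can now prove Result 4.

**Theorem 24** *For every kernel, if the online maximum margin algorithm makes at most $M\ge1$ mistakes on every sequence labeled by a concept in $\mathcal C$, then*
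$$\mathrm{dc}(\mathcal C)=O(M^3\log|X|+\log|\mathcal C|).$$
*In particular, $M=2^{\Omega(n^{1/3})}$ for $\mathcal C=\mathcal F_n$.*

**Proof** Fix a nonconstant $f\in\mathcal C$ and a weighting $c_1$ with $\|p(c_1)\|\le1$. Given $c_j\ne0$, apply Lemma 22 to $V_j=\operatorname{supp}c_j$. Let $\alpha_j$ be the weighting that Fact 4 associates with the resulting set. Then
$$\|p(\alpha_j)\|\le4\gamma(V_j)|\alpha_j|.$$
Put $c_{j+1}=c_j-\lambda_j\alpha_j$, with $\lambda_j$ as large as nonnegativity allows. The support strictly decreases, so the process ends with $c_1=\sum_j\lambda_j\alpha_j$.

The hypothesis associated with $\alpha_j$ errs nowhere on $V_j$. By (1), $p(\alpha_j)\cdot p(c_{j+1})\ge0$. Expanding the squared length of $p(c_j)=p(c_{j+1})+\lambda_jp(\alpha_j)$ shows that
$$\|p(c_{j+1})\|\le\|p(c_j)\|\le1.$$

Divide the steps into phases. A new phase starts when $\gamma(V_j)$ first exceeds four times its value at the start of the current phase. Lemma 23, applied to the supports in reverse order, shows that there are at most $M+1$ phases. For a phase starting at step $i$, (2) gives
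$$\sum_{j\text{ in the phase}}\lambda_j\|p(\alpha_j)\|\le16\gamma(V_i)\sum_{j\ge i}\lambda_j|\alpha_j|=16\gamma(V_i)|c_i|\le16.$$
Each $\alpha_j$ has at most $2M+2$ support points. By (3),
$$\omega(X)\le16(M+1)\,\omega_{2M+2}(X)=O\big(\sqrt{M^3\log|X|}\big).$$
Lemma 7 gives the bound on $\mathrm{dc}(\mathcal C)$, and (8) gives the final statement. ■

## 5. Conclusions and Future Work

Lower bounds on dimension complexity have long been read as evidence against kernel methods. For the maximum margin algorithm, we have turned that evidence into lower bounds on classification error. A target that is learned under all distributions, or on all sequences, generates a cone of small Gaussian width. A single random projection then represents the whole class. For DNF, this rules out every kernel in the online model and every kernel with at least inverse polynomial regularization in the PAC model.

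The main remaining question is the role of precision. The error $2^{-C\sqrt{B\log B}}$ arises because (7) loses a polynomial in $B$ at each scale of the margin. We do not know whether Theorem 8 holds for constant error or for unrestricted precision. In particular, it does not subsume the result of Khardon and Servedio on polynomial size DNF for the largest values of $k$, where $K_k$ has precision $\Theta(n)$.

Our proofs also use the free threshold and the fact that training points meet their margin constraints. It would be interesting to extend them to hypotheses through the origin and to the hinge loss.

## Appendix A. Proof of Lemma 12

Within the span of the top $k+1$ right singular vectors of $A_c$, choose a $k$-dimensional subspace $F$ on which $\sum_xc_xf(x)z_x=0$. We have $\|A_cz\|\ge\tau\|z\|$ on $F$. Let $g'$ be the projection of $g$ onto $A_cF$, and let $\xi\in F$ satisfy $A_c\xi=g'$.

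Every coordinate of $\xi$ is a centered Gaussian of variance at most $\tau^{-2}$. Hence, with probability at least $7/8$,
$$\|\xi\|_\infty\le\sqrt{2\ln(16\ell)}/\tau.$$
The variable $\|g'\|^2$ has mean $k$ and second moment at most $3k^2$. By the Paley–Zygmund inequality, $\|g'\|\ge\sqrt k/2$ with probability at least $3/16$. So both events hold with probability at least $1/16$.

When both hold, put $z=r\xi/\|g'\|$. Otherwise put $z=0$. The choice of $r$ ensures $\|z\|_\infty\le1$, so $(c_g)_x=(1+z_x)c_x$ defines a weighting with $c_g\le2c$. Also $\|p(c_g)-p(c)\|=\|A_cz\|\le r$. Since $\mathbb E[g\cdot p(c)]=0$,
$$\mathbb E[g\cdot p(c_g)]=\mathbb E[g\cdot A_cz]\ge\frac1{16}\cdot\frac{r\sqrt k}2.\qquad■$$

## Appendix B. Proof of Lemma 14

Let $V=\operatorname{supp}c$. Consider the polytope of all $u\in[0,32]^V$ for which $z=u-\mathbf1$ is orthogonal to the right singular vectors of $A_c$ with singular value greater than $\tau$, and satisfies
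$$\sum_xc_xf(x)z_x=0,\qquad\sum_xz_x=0,\qquad g\cdot A_cz=0.$$
The polytope contains $\mathbf1$, so it has a vertex $u$.

There are at most $\ell/64+3$ equations, so at most that many coordinates of $u$ lie strictly between $0$ and $32$. Since $\sum_xu_x=|V|$, at most $\ell/32$ coordinates equal $32$. The support of $u$ therefore has size at most $3\ell/64+3\le\ell/16$.

Put $c'_x=u_xc_x$. This is a weighting, and $g\cdot p(c')=g\cdot p(c)$. Finally, $\|z\|^2=\|u\|^2-|V|\le32\ell$, so
$$\|p(c')-p(c)\|=\|A_cz\|\le\tau\sqrt{32\ell}.\qquad■$$

## References

A. Bandeira, D. Mixon, and B. Recht. Compressive classification and the rare eclipse problem. In *Compressed Sensing and its Applications*. Birkhäuser, 2017.

R. Beigel, N. Reingold, and D. Spielman. The perceptron strikes back. In *Structure in Complexity Theory Conference*, 1991.

S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3:441–461, 2002.

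B. Boser, I. Guyon, and V. Vapnik. A training algorithm for optimal margin classifiers. In *Workshop on Computational Learning Theory*, 1992.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

N. Cristianini and J. Shawe-Taylor. *An Introduction to Support Vector Machines*. Cambridge University Press, 2000.

A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *Conference on Learning Theory*, 2014.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625, 2002.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, 1988.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *Conference on Learning Theory*, 2020.

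R. Khardon, D. Roth, and R. Servedio. Efficiency versus convergence of Boolean kernels for on-line learning algorithms. *Journal of Artificial Intelligence Research*, 24:341–356, 2005.

R. Khardon and R. Servedio. Maximum margin algorithms with Boolean kernels. *Journal of Machine Learning Research*, 6:1405–1429, 2005.

A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68(2):303–318, 2004.

P. Kothari and R. Livni. On the expressive power of kernel methods and the efficiency of kernel learning by association schemes. In *Algorithmic Learning Theory*, 2020.

Y. Li and P. Long. The relaxed online maximum margin algorithm. *Machine Learning*, 46:361–387, 2002.

E. Malach and S. Shalev-Shwartz. When hardness of approximation meets hardness of learning. *Journal of Machine Learning Research*, 23, 2022.

M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 28(4):1083–1104, 2000.

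V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu, and A. Sahai. Classification vs regression in overparameterized regimes: Does the loss function matter? *Journal of Machine Learning Research*, 22, 2021.

S. Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.

A. Razborov and A. Sherstov. The sign-rank of $\mathrm{AC}^0$. *SIAM Journal on Computing*, 39(5):1833–1855, 2010.

T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM Journal on Computing*, 46(1):224–234, 2017.

J. Tarui. Probabilistic polynomials, $\mathrm{AC}^0$ functions and the polynomial-time hierarchy. *Theoretical Computer Science*, 113(1):167–183, 1993.

H. Wunderlich. Inner product is hard for randomized PP protocols. arXiv:2612.35214, 2026.
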